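# OPTIMALITY CONDITIONS FOR THE PESSIMISTIC SEMIVECTORIAL BILEVEL PROBLEM WITH A LINEAR LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A leader minimizes the worst value of a cost over the Pareto set of a parametric linear multiobjective program. The cost is quasi-convex in the follower's variable, and the follower's polytope is nondegenerate or has a constant matrix. The worst-case cost may jump at a solution. We give a necessary condition and a sufficient condition in terms of simplex tableaux, with no further qualification. For smooth data and almost every linear perturbation of the follower's objectives, every local solution has Kuhn–Tucker multipliers, and the necessary condition characterizes stationarity up to a set of density zero. With one objective no exceptional set is needed. With two objectives, the exceptional set can reproduce any system of strict polynomial inequalities in positive variables near the origin, and it persists under all small $C^1$ perturbations of the objectives.

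**Key words:** *pessimistic bilevel optimization, multiobjective optimization, parametric linear programming, genericity, universality*

**Mathematics Subject Classification:** *90C29, 90C31, 90C46, 14P10*

## 1 Introduction

A follower with several objectives usually has many efficient reactions to a decision of the leader. A leader who cannot count on cooperation must guard against the worst of them. This leads to the pessimistic semivectorial bilevel problem

$$(\mathrm{PBL})\qquad \min_{x\in\Omega}\varphi(x),\qquad \varphi(x)=\max_{y\in\Psi(x)}f(x,y),$$

where $\Omega\subseteq\mathbb R^n$ is open and $\Psi(x)$ is the efficient (Pareto) set of

$$(\mathrm{LL})(x)\qquad \text{MINIMIZE}_{\mathbb R^r_+}\ C(x)y\quad\text{subject to}\quad y\in S(x)=\{y\in\mathbb R^p\mid A(x)y=b(x),\ y\ge0\}.$$

The optimistic counterpart was studied in [4, 5] and later in [7]. Bonnel [4] expressed necessary conditions for it through the simplex tableau, under nondegeneracy, relative interior and rank hypotheses. He observed that the inner problem of (PBL) is combinatorial when $f$ is quasi-convex in $y$ (see [3]), and left the conditions with respect to $x$ for future work.

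The closest later result is that of Liu, Wan, Chen and Wang [11], who scalarize the lower level and apply the value function approach of [8]. That approach uses semicontinuity and calmness hypotheses to obtain Lipschitz value functions. For a scalar follower, see also [6] and the recent reformulations in [14, 17].

In (PBL), however, a solution may sit at a jump of $\varphi$, and may stay at a jump when the data are perturbed (Example 1). The leader is then held back by reactions that are not efficient at the solution but would become efficient after a small move. Our conditions take these reactions into account. Under hypotheses (H1) and (H2) below, we prove the following.

- *Tableau conditions* (Theorem 1). Every local solution satisfies a condition (T), which is equivalent to a multiplier rule. A strict form of (T) is sufficient.
- *Normality and exactness* (Theorems 2 and 3). Under a joint version of the rank condition of [4], the multipliers are of Kuhn–Tucker type. Moreover, (T) then holds if and only if first-order improvement is confined to a set of density zero. For smooth data, almost every linear perturbation of the follower's objectives makes this rank condition hold everywhere.
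- *A threshold at two objectives* (Theorems 2 and 4). For $r=1$ and under the rank condition, (T) excludes all first-order improvement. For $r=2$ there are open sets of data on which the better decisions form a cusp that projects onto a prescribed system of strict polynomial inequalities.

The last result separates (PBL) from nonlinear programming, where generic perturbations remove the singularities of the constraints [16]. Here the data are linear in $y$, yet singularities of arbitrarily high order cannot be perturbed away.

Several tools are classical. Lemma 2 is a form of Mills' theorem on marginal values of matrix games [12]. The convex hull form of the multiplier rule resembles that of [10], and the use of Sard's theorem follows [16]. Breaking polynomials into elementary geometric relations is the idea behind Mnëv's universality theorem [13]. Related questions on lines constrained by polyhedral obstacles are studied in [1].

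## 2 Preliminaries

Vector inequalities are coordinatewise and $|\cdot|$ is the maximum norm. We write $\mathbf 1$ for the vector of ones and $\Delta$ for the unit simplex of the appropriate dimension. The maps $A:\Omega\to\mathbb R^{m\times p}$ (with $m<p$), $b:\Omega\to\mathbb R^m$, $C:\Omega\to\mathbb R^{r\times p}$ and $f:\Omega\times\mathbb R^p\to\mathbb R$ are of class $C^1$. We fix $x_0\in\Omega$, put $\varphi_0=\varphi(x_0)$, and assume throughout:

(H1) For all $x\in\Omega$, $A(x)$ has rank $m$, $S(x)$ is nonempty and bounded, and $f(x,\cdot)$ is quasi-convex.

(H2) Either $A$ is constant, or $S(x_0)$ has no degenerate vertex.

The first alternative in (H2) allows arbitrary degeneracy.

Let $B$ be a basis of $A(x)$, with complement $\hat B$. Its tableau consists of

$$U_B(x)=A(x)_B^{-1}b(x),\qquad R_B(x)=C(x)_{\hat B}-C(x)_BA(x)_B^{-1}A(x)_{\hat B}.$$

Let $y^B(x)$ be the basic solution and $f_B(x)=f(x,y^B(x))$. Each $d\in\mathbb R^{\hat B}$ has a unique extension $\hat d\in\ker A(x)$, and $R_B(x)d=C(x)\hat d$. We call $B$ *efficient at $x$* if $U_B(x)\ge0$ and $\lambda^TR_B(x)\ge0$ for some $\lambda>0$. An omitted argument means evaluation at $x_0$, and $R_B'(h)$ is the derivative of $R_B$ at $x_0$ in the direction $h$.

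We use the following known facts.

(F1) A point is efficient if and only if it minimizes $\lambda^TC(x)y$ over $S(x)$ for some $\lambda>0$ [9].

(F2) Every optimal vertex of a linear program is represented by a basis with nonnegative reduced costs.

(F3) For a fixed matrix $A$ there is a constant $K$, independent of the cost $c$, with the following property. If $\min\{c^Ty\mid Ay=b,\ y\ge0\}$ is solvable for $b=b_1$ and $b=b_2$, then each solution for $b_1$ lies within $K|b_1-b_2|$ of a solution for $b_2$ [15, Theorem 10.5].

(F4) Let $R$ be a matrix. If no $\lambda>0$ satisfies $\lambda^TR>0$, then $Rd\le0$ for some $d\in\Delta$ (Ville). If no $\lambda>0$ satisfies $\lambda^TR\ge0$, then $d$ can be chosen with $Rd\le0$ and $Rd\ne0$ (Tucker).

**Lemma 1.** *We have $\varphi(x)=\max\{f_B(x)\mid B\text{ is efficient at }x\}$. For $x$ near $x_0$, every feasible basis at $x$ is a basis of $A(x_0)$.*

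*Proof.* By (F1), $\Psi(x)$ is a finite union of optimal faces. A quasi-convex function attains its maximum over a polytope at a vertex, so (F2) gives the formula.

The second assertion is clear if $A$ is constant. Otherwise, let $B$ be feasible at points $x_k\to x_0$. The sequence $y^B(x_k)$ is bounded, because $S(x_0)$ has no recession direction. A cluster point belongs to $S(x_0)$ and is supported in $B$. Hence some vertex of $S(x_0)$ is supported in $B$. This vertex is nondegenerate, so its support is $B$ and $A(x_0)_B$ is invertible. □

The set of points at which a given basis is efficient is σ-compact, so $\varphi$ is a Borel function. For $\varepsilon>0$ put

$$N_\varepsilon=\{x\in\Omega\mid\varphi(x)<\varphi_0-\varepsilon|x-x_0|\}.$$

The point $x_0$ is called:

- *stationary*, if each $N_\varepsilon$ misses a neighborhood of $x_0$;
- *almost stationary*, if each $N_\varepsilon$ has Lebesgue density zero at $x_0$;
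- a *sharp local solution*, if $\varphi(x)\ge\varphi_0+c|x-x_0|$ near $x_0$ for some $c>0$.

Every local solution is stationary, hence almost stationary.

## 3 Optimality Conditions

### 3.1 Some Results about Moving Tableaux

For a basis $B$ of $A(x_0)$ put

$$\Lambda_B=\{\lambda\in\Delta\mid\lambda^TR_B\ge0\},\qquad D_B=\{d\in\Delta\mid R_Bd\le0\}.$$

Let $\mathcal B_0$ be the set of bases with $U_B\ge0$ and $\Lambda_B\ne\emptyset$. When $\Lambda_B\neq\emptyset$, define the value of the *derived game* by

$$\Gamma_B(h)=\min_{d\in D_B}\ \max_{\lambda\in\Lambda_B}\ \lambda^TR_B'(h)\,d.$$

If $D_B=\emptyset$, we set $\Gamma_B\equiv+\infty$. Otherwise $\Gamma_B$ is continuous, positively homogeneous and semialgebraic.

**Lemma 2.** *Let $B$ be a basis of $A(x_0)$, and let $x_k=x_0+t_kh_k$ with $t_k\downarrow0$ and $h_k\to h$.*

(i) *If $\lambda_k^TR_B(x_k)\ge0$ with $\lambda_k\in\Delta$ for all $k$, then $\Lambda_B\ne\emptyset$ and $\Gamma_B(h)\ge0$.*

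(ii) *If $\Lambda_B\ne\emptyset$ and $\Gamma_B(h)>0$, then for large $k$ there is $\lambda_k>0$ with $\lambda_k^TR_B(x_k)>0$.*

*Proof.* (i) We may assume $\lambda_k\to\lambda$, and then $\lambda\in\Lambda_B$. For every $d\in D_B$ we have $\lambda_k^T(R_B(x_k)-R_B)d\ge0$. Dividing by $t_k$ and passing to the limit gives $\lambda^TR_B'(h)d\ge0$.

(ii) Otherwise (F4) gives, along a subsequence, $d_k\in\Delta$ with $R_B(x_k)d_k\le0$ and $d_k\to d\in D_B$. For every $\lambda\in\Lambda_B$ we have $\lambda^T(R_B(x_k)-R_B)d_k\le0$, hence $\lambda^TR_B'(h)d\le0$. Thus $\Gamma_B(h)\le0$, a contradiction. □

Define

$$\mathcal B^{\ge}(h)=\{B\in\mathcal B_0\mid \Gamma_B(h)\ge0,\ \text{ and }\ \nabla U_{B,i}\cdot h\ge0\text{ whenever }U_{B,i}=0\},$$

and let $\mathcal B^{>}(h)$ be the subset on which $\Gamma_B(h)>0$.

**Proposition 1.** *As $t\downarrow0$ and $h'\to h$,*

$$\max_{B\in\mathcal B^{>}(h)}(f_B+t\nabla f_B\cdot h)+o(t)\ \le\ \varphi(x_0+th')\ \le\ \max_{B\in\mathcal B^{\ge}(h)}(f_B+t\nabla f_B\cdot h)+o(t),\tag{1}$$

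*where $\max\emptyset=-\infty$.*

*Proof.* Let $x_k$ be as in Lemma 2. By Lemmas 1 and 2(i), a basis that is efficient at infinitely many $x_k$ belongs to $\mathcal B^{\ge}(h)$. This gives the upper bound.

Let $B\in\mathcal B^>(h)$ and take $\lambda_k$ from Lemma 2(ii). If $S(x_0)$ is nondegenerate, then $B$ is feasible at $x_k$ for large $k$, so $\varphi(x_k)\ge f_B(x_k)$.

If $A$ is constant, let $\bar y_k$ be the positive part of $y^B(x_k)$. The sign conditions on $U_B$ give $\bar y_k=y^B(x_k)+o(t_k)$. The point $\bar y_k$ is optimal for the cost $\lambda_k^TC(x_k)$ and the right-hand side $A\bar y_k=b(x_k)+o(t_k)$. By (F3) and (F1), some $y_k\in\Psi(x_k)$ satisfies $y_k=y^B(x_k)+o(t_k)$. Hence $\varphi(x_k)\ge f_B(x_k)+o(t_k)$. □

### 3.2 Back to the Pessimistic Problem (PBL)

The relevant bases are

$$\mathcal A_0=\{B\in\mathcal B_0\mid f_B=\varphi_0\},\qquad \mathcal A_+=\{B\in\mathcal B_0\mid f_B>\varphi_0\},\qquad\mathcal A=\mathcal A_0\cup\mathcal A_+.$$

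The bases in $\mathcal A_+$ represent the threatening reactions. They are not efficient at $x_0$, so by (F4) each admits $d\in D_B$ with $R_Bd\ne0$. Consider the following conditions.

(T) For every $h$, some $B\in\mathcal A\cap\mathcal B^{\ge}(h)$ satisfies $B\in\mathcal A_+$ or $\nabla f_B\cdot h\ge0$.

(S) For every $h\ne0$, some $B\in\mathcal A\cap\mathcal B^{>}(h)$ satisfies $B\in\mathcal A_+$ or $\nabla f_B\cdot h>0$.

The leader can deal with a basis $B\in\mathcal A$ by lowering its cost, by making it infeasible, or by making it inefficient. Accordingly, an *exit* of $B$ is any one of the compact convex sets

- $\{\nabla f_B\}$, if $B\in\mathcal A_0$;
- $\{\nabla U_{B,i}\}$, if $U_{B,i}=0$;
- $G_B(d)=\{\nabla(\lambda^TR_Bd)\mid\lambda\in\Lambda_B\}$, if $d\in D_B$.

All gradients are taken with respect to $x$, at $x_0$.

**Theorem 1.** (i) *If $x_0$ is almost stationary, in particular if it is a local solution, then* (T) *holds.*

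(ii) *Condition* (T) *holds if and only if, for every choice of an exit $G_B$ for each $B\in\mathcal A$,*

$$0\in\operatorname{conv}\bigcup_{B\in\mathcal A}G_B.\tag{2}$$

(iii) *If* (S) *holds, then $x_0$ is a sharp local solution.*

*Proof.* (i) Condition (T) always holds for $h=0$, by Lemma 1. Suppose it fails at some $h\neq0$. By the upper bound in (1), some $N_\varepsilon$ contains $x_0+th'$ for all small $t>0$ and all $h'$ near $h$. This set does not have density zero.

(ii) Condition (T) fails at $h$ exactly when every $B\in\mathcal A$ has an exit with $\max_{g\in G_B}g\cdot h<0$. For a given choice of exits, the separation theorem shows that such an $h$ exists exactly when (2) fails.

(iii) This follows from the lower bound in (1) and the compactness of the unit sphere. □

Call $(B,\lambda,d)$ a *complementary triple* if $B$ is a basis of $A(x_0)$, $\lambda\in\mathbb R^r$, $d\in\mathbb R^{\hat B}$, and

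$$\lambda_i(R_Bd)_i=0\ \text{ for all }i,\qquad(\lambda^TR_B)_l\,d_l=0\ \text{ for all }l.$$

This is the case whenever $\lambda\in\Lambda_B$ and $d\in D_B$. The *joint rank condition* is the following.

(Q) For every finite family of complementary triples $(B_j,\lambda^j,d^j)$,

$$\sum_j\nabla\big((\lambda^j)^TR_{B_j}d^j\big)=0\quad\Longrightarrow\quad\sum_j\lambda^j(\hat d^j)^T=0.$$

For a single triple with $\lambda>0$, this is the rank condition (28) of [4]. Linear independence would be too much to ask of several triples, since adjacent tableaux contain opposite columns up to scaling. Condition (Q) permits only those dependences that already hold among the matrices $\lambda^j(\hat d^j)^T$.

Call a direction $h\neq 0$ *regular* if $\Gamma_B(h)\ne0$ for all $B\in\mathcal B_0$. For a regular direction the two maxima in (1) coincide.

**Lemma 3.** *Assume* (Q).

(i) *Almost every direction is regular.*

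(ii) *Let $\mathcal B'\subseteq\mathcal B_0$, and for each $B\in\mathcal B'$ let $d_B\in D_B$ satisfy $R_Bd_B\ne0$. Then $0\notin\operatorname{conv}\bigcup_{B\in\mathcal B'}G_B(d_B)$.*

*Proof.* (i) If the semialgebraic set $\{\Gamma_B=0\}$ has positive measure, it contains an open ball. Choose a semialgebraic selection $d(\cdot)$ of minimizers in the definition of $\Gamma_B$. It is continuous at some point $h$ of the ball (see [2]). By the minimax theorem, some $\lambda\in\Lambda_B$ satisfies $\lambda^TR_B'(h)d\ge0$ for all $d\in D_B$. For any $e\in\mathbb R^n$ and small $s>0$,

$$0=\Gamma_B(h+se)\ge\lambda^TR_B'(h+se)\,d(h+se)\ge s\,\lambda^TR_B'(e)\,d(h+se).$$

Hence $\lambda^TR_B'(e)d(h)\le0$ for all $e$, so this linear form vanishes. Since $\lambda\neq0$ and $d(h)\ne0$, this contradicts (Q).

(ii) Otherwise $\sum_B\nabla(\lambda_B^TR_Bd_B)=0$ for some $\lambda_B\in\mathbb R_+\Lambda_B$, not all zero. By (Q), the matrix $M=\sum_B\lambda_B\hat d_B^T$ is zero. But

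$$\mathbf 1^TM\,C(x_0)^T\mathbf 1=\sum_B(\mathbf 1^T\lambda_B)(\mathbf 1^TR_Bd_B)<0.\qquad\square$$

**Theorem 2.** *Assume* (Q).

(i) *Let $x_0$ be a local solution. For each $B\in\mathcal A_+$ choose any $d_B\in D_B$ with $R_Bd_B\ne0$. Then there are $\alpha_B\ge0$ and $\lambda_B\in\mathbb R_+\Lambda_B$, at most $n+1$ of them nonzero, such that*

$$\sum_{B\in\mathcal A_0}\alpha_B\nabla f_B+\sum_{B\in\mathcal A_+}\nabla(\lambda_B^TR_Bd_B)=0,\qquad\sum_{B\in\mathcal A_0}\alpha_B=1.\tag{3}$$

(ii) *Condition* (T) *holds if and only if $x_0$ is almost stationary.*

(iii) *Suppose that $n=1$, or that $R_Bd\ne0$ for all $B\in\mathcal A$ and $d\in D_B$. (The latter holds if $C(x_0)$ is injective on $\ker A(x_0)$.) Then* (T) *is equivalent to stationarity, and* (S) *holds if and only if $x_0$ is a sharp local solution.*

(iv) *If $r=1$, then* (T) *is equivalent to stationarity.*

*Proof.* (i) Apply (2) with the exits $\{\nabla f_B\}$ for $B\in\mathcal A_0$ and $G_B(d_B)$ for $B\in\mathcal A_+$. By Carathéodory's theorem, $n+1$ terms suffice. By Lemma 3(ii), the total weight of $\mathcal A_0$ is positive, and we divide by it.

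(ii) One implication is Theorem 1(i). Assume (T) and fix $\varepsilon>0$. For regular $h$, (1) gives

$$\varphi(x_0+th)\ge\varphi_0+o(t),\tag{4}$$

so $x_0+th\notin N_\varepsilon$ for small $t$. By Lemma 3(i) and dominated convergence, the measure of $\{h\mid |h|<1,\ x_0+th\in N_\varepsilon\}$ tends to zero with $t$.

(iii) We claim that for each $h\ne0$ there is $e\in\mathbb R^n$ such that

$$\mathcal A\cap\mathcal B^{\ge}(h+se)\subseteq\mathcal B^{>}(h)\quad\text{for all small }s>0.\tag{5}$$

If $n=1$, then $h$ is regular by Lemma 3(i) and homogeneity, and we take $e=0$.

In the other case, for each $B\in\mathcal A$ with $\Gamma_B(h)=0$, choose a minimizer $d_B$ in the definition of $\Gamma_B(h)$. By Lemma 3(ii), some $e$ has a negative scalar product with every element of every $G_B(d_B)$. These bases then satisfy $\Gamma_B(h+se)<0$ for $s>0$. By continuity, $\mathcal B^{\ge}(h+se)\subseteq\mathcal B^{\ge}(h)$ for small $s$. This proves (5).

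Assume (T). Apply it at $h+se$ and let $s\downarrow0$. By (5), we obtain $B\in\mathcal A\cap\mathcal B^>(h)$ with $B\in\mathcal A_+$ or $\nabla f_B\cdot h\ge0$. The lower bound in (1) and compactness of the unit sphere give stationarity.

Now let $x_0$ be sharp with constant $c$. The upper bound in (1) gives $B\in\mathcal A\cap\mathcal B^{\ge}(h+se)$ with $B\in\mathcal A_+$ or $\nabla f_B\cdot(h+se)\ge c|h+se|$. The same passage to the limit yields (S). Both converses are in Theorem 1.

(iv) Assume (T), and suppose that $x_k=x_0+t_kh_k\in N_\varepsilon$, with $t_k\downarrow0$, $|h_k|=1$ and $h_k\to h$. We may assume that a single basis $B$ is optimal at all $x_k$. Let $J=\{j\mid R_{B,j}=0\}$. Then $\nabla R_{B,j}\cdot h\ge0$ for $j\in J$, and these gradients are linearly independent by (Q). Hence there are regular directions $\tilde h$, arbitrarily close to $h$, with $\nabla R_{B,j}\cdot\tilde h>0$ for all $j\in J$.

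At $\tilde x_k=x_0+t_k\tilde h$, all reduced costs of $B$ are positive for large $k$. In the nondegenerate case it follows that $\Psi(\tilde x_k)=\{y^B(\tilde x_k)\}$. If $A$ is constant, then $y^B(x_k)$ is the unique solution for the cost $C(\tilde x_k)$ and the right-hand side $b(x_k)$, and (F3) applies. In both cases every point of $\Psi(\tilde x_k)$ lies within $Kt_k|\tilde h-h_k|$ of $y^B(x_k)$, with $K$ independent of $\tilde h$.

Since $f_B(x_k)<\varphi_0-\varepsilon t_k$, taking $\tilde h$ close enough to $h$ gives $\varphi(\tilde x_k)\le\varphi_0-\varepsilon t_k/2$ for large $k$. This contradicts (4). □

### 3.3 The Case when the Follower's Objectives are Generic

**Theorem 3.** *Let $A$ and $C$ be of class $C^\infty$. For almost every $Z\in\mathbb R^{r\times p}$, the problem with objective matrix $C(x)+Z$ satisfies* (Q) *at every point of $\Omega$. The exceptional set does not depend on $b$ or $f$.*

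*Proof.* Fix a finite list of index sets $B_j$, and fix supports for the vectors $\lambda^j$ and $d^j$. There are countably many such choices. Let $w$ consist of $x$ and of the coordinates of $\lambda^j,d^j$ in these supports. It ranges over the open set on which all $A(x)_{B_j}$ are invertible. Put

$$L(w,Z)=\sum_j(\lambda^j)^T(C(x)+Z)\,\hat d^j(x),\qquad M(w)=\sum_j\lambda^j\,\hat d^j(x)^T.$$

Suppose that a family of triples with these bases and supports violates (Q) at $x$. By complementarity, $L$ vanishes, and so do its derivatives in the retained coordinates of $\lambda^j$ and $d^j$. Its derivative in $x$ vanishes by assumption. Thus, for some entry $(i,l)$,

$$L(w,Z)=0,\qquad\nabla_wL(w,Z)=0,\qquad M_{il}(w)\ne0.\tag{6}$$

The set of $Z$ for which (6) has a solution is σ-compact, hence measurable.

Freeze all entries of $Z$ except $Z_{il}$. Then $L=L_0(w)+Z_{il}M_{il}(w)$, and (6) says that $Z_{il}$ is a critical value of the smooth function $-L_0/M_{il}$ on $\{M_{il}\ne0\}$. The theorems of Sard and Fubini complete the proof. □

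For almost every $Z$, therefore, Theorem 2 applies at all points where (H2) holds.

### 3.4 The Case when the Follower has Two Objectives

We now show that the word "almost" in Theorem 2(ii) cannot be removed by any genericity assumption on $C$ and $f$. Let $P_1,\dots,P_q$ be nonzero real polynomials on $\mathbb R^\nu$ that vanish at $0$, and put

$$W=\{w\in\mathbb R^\nu\mid w>0,\ P_1(w)>0,\dots,P_q(w)>0\}.$$

**Theorem 4.** *There is a problem* (PBL) *with $r=2$, constant $A$ and $b$, affine $C$, and $f$ convex in $y$, and there are $c,K>0$, with the following property. Every problem with the same $A$ and $b$, satisfying* (H1), *whose data $(C,f)$ are sufficiently $C^1$-close to the given ones, has a point $\bar x$ such that:*

(i) *$\Psi(\bar x)$ is a singleton, and* (Q) *and* (T) *hold at $\bar x$.*

(ii) *$\varphi(x)\ge\varphi(\bar x)+c|x-\bar x|$ outside a set $E$ of density zero at $\bar x$.*

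(iii) *In suitable $C^1$ coordinates $(\omega_0,\dots,\omega_{n-1})$ centered at $\bar x$, every $x\in E$ satisfies*

$$\omega_0>0,\qquad\pi(x):=(\omega_1,\dots,\omega_\nu)/\omega_0\in W,\qquad|\pi(x)|\le K|x-\bar x|.$$

(iv) *Every sufficiently small $w\in W$ equals $\pi(x)$ for some $x\in E$ with $|x-\bar x|\le K|w|$ and $\varphi(x)\le\varphi(\bar x)-c|x-\bar x|$.*

*In particular, $\bar x$ is a sharp local solution if $0\notin\overline W$, and it is not even stationary if $0\in\overline W$.*

We first rewrite $W$. An inequality in $(u,v)\in\mathbb R^k\times\mathbb R^k$ is called *elementary* if it has the form

$$\ell(u)\big(1-\mu(v-u)\big)+\ell(v-u)\big(\theta+\mu(u)\big)>0,\tag{7}$$

where $\theta\in\{0,1,2\}$, and $\ell\ne0$ and $\mu$ are linear forms of operator norm at most $1$. Taking $\mu=0$ and rescaling gives $\ell(u)>0$, $\ell(v)>0$ and $\ell(2v-u)>0$ for every nonzero form $\ell$. Taking $\theta=0$ and coordinate forms gives

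$$\pm\big(u_l(1-v_j)+v_lu_j\big)>0.$$

**Lemma 4.** *There are $k>\nu$, $K_0>0$ and a finite system $\Sigma$ of elementary inequalities such that:*

(i) *Every solution satisfies $|u|<|v-u|$. If also $|v|<1$, then $(u_1,\dots,u_\nu)\in W$.*

(ii) *Every $w\in W$ with $|w|\le1$ equals $(u_1,\dots,u_\nu)$ for a solution with $|(u,v)|\le K_0|w|$.*

*Proof.* Start with the positive variables $u_i=w_i$. For each monomial of degree between $2$ and $\max_j\deg P_j$, introduce a positive lower bound and a positive upper bound. Impose these bounds recursively through inequalities

$$\epsilon(u_iu_j-u_l)>0,\qquad\epsilon=\pm1.\tag{8}$$

In each polynomial, replace such a monomial by its lower bound if its coefficient is positive, and by its upper bound otherwise. The defining inequalities of $W$ become linear and homogeneous. Solutions of the new system project into $W$, and each $w\in W$ lifts to solutions arbitrarily close to the exact values of the monomials.

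For each inequality (8), introduce three new indices $i',j',l'$ and replace (8) by

$$\epsilon u_i>\epsilon u_{i'}>2\epsilon v_{i'}>\epsilon v_{l'},\qquad v_{l'}>0,$$
$$\epsilon u_j>\epsilon u_{j'},\qquad u_{j'}>0,\qquad\epsilon v_{j'}<0,$$
$$\epsilon\big(u_{l'}(1-v_{j'})+v_{l'}u_{j'}\big)>0,\qquad-\epsilon u_{l'}>\epsilon u_l.$$

All of these are elementary. For $|v|<1$ they imply

$$\epsilon u_l<-\epsilon u_{l'}<\epsilon\,\frac{v_{l'}u_{j'}}{1-v_{j'}}<\epsilon u_iu_j.$$

Conversely, if (8) holds, they can be satisfied in the order written, with values arbitrarily close to

$$u_{i'}=2v_{i'}=v_{l'}=u_i,\qquad u_{j'}=u_j,\qquad v_{j'}=0,\qquad u_{l'}=-u_iu_j.$$

Unconstrained coordinates of $v$ may be set to zero.

Finally, add a last index $k$, with the inequalities $u_k>\pm u_i$ for $i<k$ and $v_k<0$. They give $|u|=u_k<|v-u|$, and they can be met with $u_k,v_k=O(|w|)$. □

*Proof of Theorem 4.* The weighted costs of a follower with two objectives form a ray, up to scaling. We arrange that the leader must keep this ray away from polyhedral obstacles, and that passing all of them amounts to solving $\Sigma$.

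**Step 1. The polytope.** Write a cost vector in $\mathbb R^{k+3}$ as $(\alpha,\beta,\gamma,\zeta)$, with $\zeta\in\mathbb R^k$. The obstacles are the cones $\{a\le0,\ a'\le0\}$ given by the following pairs of linear forms:

- (O1) $a=a'=\alpha-e$, for $e\in\{\pm\gamma,\pm\zeta_1,\dots,\pm\zeta_k\}$;
- (O2) $a=\beta-4e$ and $a'=\gamma-e'$, for $e$ as above and $e'\in\{\pm\zeta_1,\dots,\pm\zeta_k\}$;
- (O3) $a=\ell(\zeta)+\delta$ and $a'=\ell(\zeta)-\delta$, where $\delta=\beta-\theta\gamma-\mu(\zeta)$, for each inequality (7) of $\Sigma$.

Each obstacle has nonempty interior. The unions of the first two families are, respectively,

$$\{\alpha\le|(\gamma,\zeta)|\}\qquad\text{and}\qquad\{\beta\le4|(\gamma,\zeta)|,\ \gamma\le|\zeta|\}.$$

Regard the forms as points of the dual space, and let $\Pi$ be the Minkowski sum of the sets $\operatorname{conv}\{0,-a,-a'\}$. The polytope $\Pi$ is full-dimensional. It is the follower's feasible set, put in standard form by means of its slack variables.

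Each vertex of $\Pi$ is uniquely a sum of vertices of the summands. Call it *bad* if one of these is the vertex $0$. A cost vector is minimized at some bad vertex if and only if it lies in an obstacle. Indeed, the components of a minimizing vertex minimize over their summands, which gives necessity. For sufficiency, move the cost slightly to a generic interior point of the obstacle. The unique minimizer for the new cost is bad, and it also minimizes the old cost.

For every cost $(1,s,0,0)$ with $s>0$, the unique minimizer over each summand is $-a$. Let $y_*$ be the corresponding vertex of $\Pi$. It is not bad.

**Step 2. The objectives.** The leader's variable is $x=(\tau,\rho,\xi,\kappa,\rho',\xi')$, with $\xi,\xi'\in\mathbb R^k$. The follower's two costs are

$$c_1=(1,\tau,\rho,\xi),\qquad c_2=(\kappa,1,\rho',\xi').$$

Put $g(x)=\tau+2\rho+\kappa$. Take for $\Omega$ a ball around $0$ so small that, on a neighborhood of $\overline\Omega$, we have $|x|<1/16$ and $y_*$ minimizes $c_1+c_2$. In particular, $y_*$ is always efficient.

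Let $f(x,y)=g(x)+f_0(y)$, where $f_0$ is convex, of class $C^1$, and takes the value $2$ at the bad vertices, $1$ at $y_*$ and $0$ at the other vertices. To construct $f_0$, choose for each vertex an affine function equal to $1$ there and nonpositive at the other vertices. Then add the squares of the positive parts, with the prescribed values as weights.

Call $x$ *safe* if the ray $\{c_1+sc_2\mid s>0\}$ misses all obstacles. By (F1), $\varphi=g+1$ at safe points and $\varphi=g+2$ elsewhere. The point $0$ is safe, and $\Psi(0)=\{y_*\}$.

**Step 3. Safe points.** Let $x$ be safe. Letting $s\to\infty$ in (O1) gives $\kappa\ge|(\rho',\xi')|$. Letting $s\downarrow0$ in (O2) gives $\tau\ge4|(\rho,\xi)|$ or $\rho\ge|\xi|$. In the first case, and in the second case when $\tau\ge-\rho$, we have $\tau+2\rho\ge|(\tau,\rho,\xi)|/2$. Hence

$$g(x)\ge|x|/2\tag{9}$$

unless

$$\rho\ge|\xi|,\qquad\tau<-\rho.\tag{10}$$

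Let $E$ be the set of safe points satisfying (10), and put

$$\rho_0=\rho-\tau\rho',\qquad\xi_0=\xi-\tau\xi'.$$

For $x\in E$, the point of the ray with $s=-\tau>0$ has $(\beta,\gamma,\zeta)=(0,\rho_0,\xi_0)$. It avoids (O2), so $\rho_0>|\xi_0|$.

Now let $x$ be any point satisfying (10) and $\rho_0>0$, and define

$$u=\xi_0/\rho_0,\qquad v=u+\xi'-\rho'u.$$

We claim that the ray misses an obstacle (O3) if and only if $(u,v)$ satisfies the corresponding inequality (7).

Along the ray, $\delta$ is affine in $s$, with slope $1-\theta\rho'-\mu(\xi')>|\ell(\xi')|$. By (10), it is negative at $s=0$. Hence $\max(a,a')=\ell(\zeta)+|\delta|$ attains its minimum on the ray at the point where $\delta=0$. At that point

$$\beta=\frac{\rho_0(\theta+\mu(u))}{1-\theta\rho'-\mu(\xi')},\qquad\zeta=\rho_0u+\beta\xi'.$$

The obstacle is therefore missed exactly when

$$\ell(u)\big(1-\theta\rho'-\mu(\xi')\big)+\ell(\xi')\big(\theta+\mu(u)\big)>0.$$

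On substituting $\xi'=v-u+\rho'u$, the terms in $\rho'$ cancel and we obtain (7). This proves the claim.

For $x\in E$, the pair $(u,v)$ thus solves $\Sigma$. Since $|u|<1$, Lemma 4(i) gives $|u|<|v-u|\le2|x|$. Hence $|v|<1$ and $(u_1,\dots,u_\nu)\in W$.

The functions $(\rho_0,\xi_0,\tau,\kappa,\rho',\xi')$ form a coordinate system centered at $0$, and (iii) holds in these coordinates. Moreover $|\xi_0|\le4|x|^2$ on $E$, so $E$ has density zero at $0$.

**Step 4. Descent.** Let $w\in W$ be small, and take $(u,v)$ from Lemma 4(ii). Put $\eta=|v-u|>0$ and

$$\tau=-4\eta,\qquad\rho=\kappa=\eta,\qquad\rho'=0,\qquad\xi'=v-u,\qquad\xi=\eta u+\tau\xi'.$$

This point satisfies (10), has $\rho_0=\eta$, and gives back the pair $(u,v)$ in Step 3. So the ray misses (O3). It misses (O1) because $\kappa=|(\rho',\xi')|$ and $|(\rho,\xi)|<1$.

Along the ray we have $\beta>-4\eta$, $\gamma=\eta$ and $\zeta=\eta u+\beta\xi'$. If $\beta\le5\eta$, then $|\zeta|\le\eta(|u|+5\eta)<\gamma$. If $\beta>5\eta$, then $4\gamma<\beta$ and $4|\zeta|\le4\beta(|u|+\eta)<\beta$. So the ray also misses (O2). Therefore

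$$x\in E,\qquad\pi(x)=w,\qquad|x|=4\eta\le8K_0|w|,\qquad g(x)=-|x|/4.\tag{11}$$

**Step 5. Perturbation.** Let $(\tilde C,\tilde f)$ be $C^1$-close to $(C,f)$ on $\overline\Omega\times\Pi$, and let $\tilde c_1(x),\tilde c_2(x)$ be the resulting costs. Divide $\tilde c_1$ by its first coordinate and $\tilde c_2$ by its second. This does not change the efficient set.

The remaining coordinates define a map $\chi$ that is $C^1$-close to the identity. It is therefore a diffeomorphism onto its image and has a unique zero $\bar x$. The perturbed efficient set at $x$ is the unperturbed one at $\chi(x)$.

For small perturbations, $\varphi(x)=\tilde f(x,y_*)$ when $\chi(x)$ is safe, and $\varphi(x)\ge\varphi(\bar x)+1/2$ otherwise. Also,

$$\big|\tilde f(x,y_*)-\tilde f(\bar x,y_*)-g(\chi(x))\big|\le|\chi(x)|/8.$$

Transport $E$ and the coordinates of Step 3 by $\chi$. Then (9), Step 3 and (11) give (ii), (iii) and (iv).

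It remains to check (Q) and (T) at $\bar x$. Take a family of triples satisfying the hypothesis of (Q). Regard the rows $M_1,M_2$ of $\sum_j\lambda^j(\hat d^j)^T$ as vectors of $\ker A\cong\mathbb R^{k+3}$. The hypothesis says that $(M_1,M_2)$ annihilates the range of the derivative of $(\tilde c_1,\tilde c_2)$ at $\bar x$. By complementarity, it also annihilates $(\tilde c_1(\bar x),0)$ and $(0,\tilde c_2(\bar x))$. These vectors together span the whole space, because the derivative of $\chi$ is invertible. Hence $M_1=M_2=0$, and (Q) holds.

Finally, $\bar x$ is almost stationary by (ii), so (T) holds by Theorem 1(i). □

REMARK 1. Take $W=\{0<w_2<w_1^N,\ w_1>0\}$. On an open set of data, $\bar x$ satisfies (Q) and (T), although $\varphi$ decreases at a linear rate along some sequence tending to $\bar x$. By (iii), the better decisions occupy a fraction $O(t^N)$ of the ball of radius $t$ around $\bar x$. The exponent $N$ is arbitrary, with the dimensions depending on $N$. As in Theorem 3, the follower's feasible set is not perturbed.

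Our last example shows why the bases in $\mathcal A_+$ are needed in (3).

**Example 1.** Let $\Omega=\,]-1,1[$ and $S=\{y\in\mathbb R^2_+\mid y_1+y_2=1\}$. The follower minimizes $(xy_1,\,y_1)$, and $f(x,y)=x+y_1$. For $x\ge0$ the only efficient point has $y_1=0$, while for $x<0$ all of $S$ is efficient. Thus

$$\varphi(x)=x\quad(x\ge0),\qquad\varphi(x)=x+1\quad(x<0).$$

The solution $x_0=0$ lies at a jump, and the cost of its only efficient reaction has derivative $1$.

The basis $\{2\}$ belongs to $\mathcal A_0$, with $R(x)=(x,1)^T$ and $D=\emptyset$. The basis $\{1\}$ belongs to $\mathcal A_+$, with $R(x)=(-x,-1)^T$, $\Lambda=\{(1,0)\}$, $D=\{1\}$ and $\Gamma(h)=-h$. Condition (S) is met by the first basis for $h>0$ and by the second for $h<0$. Relation (3) reads $1-1=0$.

A small $C^1$ perturbation of $C$ and $f$ that preserves (H1) only moves the simple zero of the first reduced cost. The jump and the local solution move with it.
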